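# Regularization schedules for decomposition algorithms in generalized potential games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized Gauss-Seidel best-response algorithm for generalized potential games with continuous costs and inner semicontinuous feasible sets. We determine exactly which bounded sequences of regularization parameters guarantee that every cluster point is a Nash equilibrium. The characterization is given with and without convexity, and for any number $N\ge2$ of players. In particular, the parameters $1,\frac12,1,\frac14,1,\frac12,1,\frac18,\dots$ yield the conclusion of the convex convergence theorem of Facchinei, Piccialli and Sciandrone with no convexity assumption. With three players no nonincreasing rule, adaptive or not, does so. Under additional Lipschitz and boundedness assumptions, and with a linear forcing function, we bound the number of iterates that are not $\varepsilon$-equilibria. The exponent can be made arbitrarily close to the best one possible for this algorithm.

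**Keywords** Generalized potential game · Gauss-Seidel method · Nonconvex game · Nonmonotone regularization

## 1 Introduction

We consider games with $N\ge 2$ players in which the choices of the opponents affect both the cost and the constraints of each player. Player $\nu$ selects $x^\nu\in\mathbb R^{n_\nu}$. We write $x=(x^1,\dots,x^N)=(x^\nu,x^{-\nu})\in\mathbb R^n$, where $x^{-\nu}$ lists the strategies of the opponents. The problem of player $\nu$ is

$$\min_{y}\ \theta_\nu(y,x^{-\nu})\quad\text{s.t.}\quad y\in X_\nu(x^{-\nu}).\tag{1}$$

A profile $x$ is a (generalized) Nash equilibrium when $x^\nu$ solves (1) for every $\nu$.

Facchinei, Piccialli and Sciandrone [6] introduced Generalized Potential Games (GPGs), which extend the potential games of [11] to shared constraints. They proposed the following method for solving them.

> **Algorithm 1** Regularized Gauss-Seidel method with schedule $\{\tau_k\}\subset[0,\infty)$
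>
> (S.0): Take a feasible profile $x_0$ and let $k=0$.
>
> (S.1): For $\nu=1,\dots,N$, let $x^\nu_{k+1}$ be a global minimizer of
> $$\theta_\nu(x^1_{k+1},\dots,x^{\nu-1}_{k+1},y,x^{\nu+1}_k,\dots,x^N_k)+\tau_k\|y-x^\nu_k\|^2$$
> over $y\in X_\nu(x^1_{k+1},\dots,x^{\nu-1}_{k+1},x^{\nu+1}_k,\dots,x^N_k)$. If $\tau_k=0$ and $x_k^\nu$ is a minimizer, keep it.
>
> (S.2): Increase $k$ by one and return to (S.1).

The main theorem of [6] (Theorem 4.3 there) holds under the continuity assumptions A1 and A2 recalled in Sect. 2. It states that, if the problems (1) are convex and $\tau_k$ is a positive constant, then every cluster point of $\{x_k\}$ is an equilibrium. Without convexity a constant parameter fails. For that case [6, Theorem 5.2] decreases $\tau_k$ adaptively and reaches a weaker conclusion, which covers only the subsequence of iterations at which $\tau_k$ is reduced. For two players, [6, Theorem 6.1] treats $\tau_k\equiv0$.

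The nonconvex case has been taken up several times since. Sagratella [15] computes approximate equilibria of mixed-integer GPGs in a bounded number of steps. Nie, Tang and Xu [12] apply Algorithm 1 to polynomial games. Fabiani et al. [5] adapt it to mixed-integer games without shared constraints, and their method is used for hierarchical games in [7]. All the versions of Algorithm 1 in these papers have nonincreasing parameters. Both [5, Theorem 1] and the restatement of [6, Theorem 5.2] in [12, Theorem 4.3] assert that all cluster points are equilibria. Sect. 3.1 shows that these two statements are false in the generality in which they are made. The original statement in [6] is not affected.

Other related results have a different conclusion or concern a different method. In optimization, the proximal Gauss-Seidel method with parameters bounded away from zero yields stationary points [2, 8], and these need not be optimal in each block. The method of [4] yields blockwise optimal cluster points on product sets, but it compares the best improvements of all blocks before each move. Asynchronous proximal responses are studied in [10], and unregularized best-response paths in [9].

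We ask which schedules are *reliable*, in the sense that all cluster points of Algorithm 1 are equilibria in every GPG satisfying A1 and A2. The answer involves two kinds of conditions.

**(R)** For every $\varepsilon>0$ there is an integer $W$ such that, among any $W$ consecutive parameters, at least one is at most $\varepsilon$.

**(S$_m$)** $\liminf_{k\to\infty}(\tau_k+\tau_{k+m})>0$.

Condition (R) makes small parameters recur, and the conditions (S$_m$), $m\ge1$, keep them separated. We prove that a bounded schedule is reliable if and only if it satisfies the entry of the following table.

| | Convex player problems | No convexity |
|---|---|---|
| $N=2$ | no condition | (R) |
| $N\ge3$ | (S$_1$) | (R), and (S$_m$) for every $m\ge1$ |

The lower right entry excludes every convergent schedule, but it can be met. Let $\omega(\ell)$ be the exponent of the largest power of 2 that divides $\ell$. For any $\bar\tau>0$ and $p>0$ one can take

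$$\tau_k=\bar\tau\,2^{-p\,\omega(k+1)}.\tag{2}$$

Thus, with a schedule that does not depend on the game, convexity can be deleted from [6, Theorem 4.3] without weakening its conclusion. As in [6], nonconvex subproblems have to be solved globally. Schedules built from $\omega$ have been used for another purpose, the acceleration of gradient descent, by Altschuler and Parrilo [1].

Sect. 2 gives the definitions, in a form that also allows player-dependent parameters and noncyclic orders of play. Sect. 3 contains the counterexamples. Sects. 4 and 5 prove the characterization with and without convexity; our main result is Theorem 5.1 with its two corollaries. Sect. 6 deals with two players. Sect. 7 works under a further quantitative assumption. There we show that (2) with $p>1$ produces only $O(\varepsilon^{-3-1/p})$ iterates that are not $\varepsilon$-equilibria, and that for three players no schedule has an exponent below 3.

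## 2 Generalized potential games and plans of play

The next definition is that of [6], with private and shared constraints merged into one set $F$. Only feasible profiles enter the algorithm and the notion of equilibrium, so all conditions are imposed on $F$ only.

**Definition 2.1** The game (1) is a GPG if the following two conditions hold.

(a) There is a nonempty closed set $F\subseteq\mathbb R^n$ with $X_\nu(x^{-\nu})=\{y:(y,x^{-\nu})\in F\}$ for all $\nu$.

(b) There are a continuous $P:F\to\mathbb R$ and a forcing function $\sigma:\mathbb R_+\to\mathbb R_+$ such that, for all $\nu$, $x\in F$ and $y\in X_\nu(x^{-\nu})$,
$$g:=\theta_\nu(x)-\theta_\nu(y,x^{-\nu})>0\quad\Longrightarrow\quad P(x)-P(y,x^{-\nu})\ge\sigma(g).$$
Here "forcing" means that $\sigma(g_j)\to0$ implies $g_j\to0$.

We use the following assumptions.

**A1** Each $\theta_\nu$ is continuous on $F$.

**A2** If $x_j\in F$, $x_j\to x$ and $y\in X_\nu(x^{-\nu})$, then there are $y_j\in X_\nu(x_j^{-\nu})$ with $y_j\to y$.

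**A3** For all $\nu$ and $x\in F$, the set $X_\nu(x^{-\nu})$ is convex and $\theta_\nu(\cdot,x^{-\nu})$ is convex on it.

From now on a *game* is a GPG satisfying A1 and A2. A *convex game* also satisfies A3. All our counterexamples have a *common cost* $\theta_1=\dots=\theta_N=P$, so that (b) holds with $\sigma(g)=g$. Note that A2 holds whenever $F$ is a Cartesian product.

It is convenient to count individual turns instead of rounds. A *plan* is a sequence $\{(\nu_t,\rho_t)\}_{t\ge0}$ of players $\nu_t$ and numbers $\rho_t\ge0$ such that

$$\nu_{t+1}\neq\nu_t\ \text{ for all }t,\qquad \sup_t\rho_t<\infty .$$

> **Algorithm 2** Regularized best responses along a plan
>
> (S.0): Take $z_0\in F$ and let $t=0$.
>
> (S.1): With $\nu=\nu_t$, put $z^{-\nu}_{t+1}=z_t^{-\nu}$ and let $z_{t+1}^\nu$ be a global solution of
> $$\min_y\ \theta_\nu(y,z_t^{-\nu})+\rho_t\|y-z_t^\nu\|^2\quad\text{s.t.}\quad y\in X_\nu(z_t^{-\nu}).\tag{3}$$
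> If $\rho_t=0$ and $z_t^\nu$ is a solution, keep it.
>
> (S.2): Increase $t$ by one and return to (S.1).

A *run* is an infinite sequence generated in this way. Speaking of a run therefore presupposes that its subproblems have solutions, as is also assumed in [6]. They always do if the sets $X_\nu(x^{-\nu})$ are compact.

Algorithm 1 with a bounded schedule corresponds to the *cyclic plan* $\nu_t=1+(t\bmod N)$, $\rho_t=\tau_{\lfloor t/N\rfloor}$, with $x_k=z_{Nk}$.

**Definition 2.2** Let $T$ be an infinite set of nonnegative integers. A plan is *reliable on $T$* for a class of $N$-player games if, for every game in the class and every run, all cluster points of $\{z_t\}_{t\in T}$ are Nash equilibria. A bounded schedule is *reliable* if its cyclic plan is reliable on $\{0,N,2N,\dots\}$.

Reliability will be decided by what the plan looks like around late times in $T$.

**Definition 2.3** A *limit pattern* along $T$ is a two-sided sequence $\{(\mu_i,\alpha_i)\}_{i\in\mathbb Z}$ such that, for some strictly increasing sequence $\{t_j\}\subseteq T$,
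$$\mu_i=\lim_{j\to\infty}\nu_{t_j+i},\qquad \alpha_i=\lim_{j\to\infty}\rho_{t_j+i}\qquad\text{for all } i\in\mathbb Z.$$
We say that position $i$ belongs to player $\mu_i$. The *core* of the pattern is
$$I=\{i\ge0:\ \alpha_l>0\text{ for }0\le l<i\}\ \cup\ \{i\le-1:\ \alpha_l>0\text{ for }i<l\le-1\}.$$

The core is an interval of integers containing $-1$ and $0$. In each direction it extends up to and including the first zero of $\alpha$, if there is one. By a diagonal argument, every strictly increasing sequence in $T$ has a subsequence that generates a limit pattern. Every limit pattern satisfies $\mu_{i+1}\ne\mu_i$.

For a cyclic plan and $T=\{0,N,2N,\dots\}$, a limit pattern is described by the limits $\beta_i=\lim_j\tau_{k_j+i}$, where $t_j=Nk_j$. The positions $Ni,\dots,Ni+N-1$ form round $i$. They belong to players $1,\dots,N$ and all carry the parameter $\beta_i$. Put

$$i_-=\sup\{i\le-1:\beta_i=0\},\qquad i_+=\inf\{i\ge0:\beta_i=0\},\qquad G=\{i\in\mathbb Z:i_-<i<i_+\},$$

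with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The core then consists of:

- all positions of the rounds in $G$, which have positive parameters;
- the position of player $N$ in round $i_-$, with parameter zero, if $i_-$ is finite;
- the position of player 1 in round $i_+$, with parameter zero, if $i_+$ is finite.

**Lemma 2.4** Let $\{\tau_k\}$ be a bounded schedule.

(a) $G$ is nonempty in every limit pattern if and only if (S$_1$) holds.

(b) $G$ is infinite in every limit pattern if and only if (S$_m$) holds for all $m\geq1$.

(c) $\inf_{i\in G}\beta_i=0$ in every limit pattern with infinite $G$ if and only if (R) holds.

*Proof* If $G$ is finite with $m-1$ elements, then $\beta$ has two zeros at distance $m$, so (S$_m$) fails. Conversely, if (S$_m$) fails, there are $k_j\to\infty$ with $\tau_{k_j-1}+\tau_{k_j-1+m}\to0$. A subsequence generates a pattern with $\beta_{-1}=\beta_{m-1}=0$, in which $G$ has at most $m-1$ elements. This proves (a) and (b).

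Suppose (R) holds, and let $W$ correspond to $\varepsilon$. Passing to the limit, the minimum of any $W$ consecutive $\beta_i$ is at most $\varepsilon$. Hence $\inf_G\beta_i=0$ whenever the interval $G$ is infinite. If (R) fails, then for some $\varepsilon>0$ there are arbitrarily long intervals of indices on which $\tau_k>\varepsilon$. A subsequence of their midpoints, rounded to integers, generates a pattern with $\beta_i\ge\varepsilon$ for all $i$, and there $G=\mathbb Z$. □

## 3 Discussion and examples

We first explain why the parameters must be allowed to increase and why we deal with cluster points. We then construct the games needed for the necessity parts of our theorems.

### 3.1 Nonincreasing parameters are not enough

As in Powell's classical example [13], the iterates below travel around a cycle while their gains tend to zero. Here the cycle also defeats regularization.

Player 1 controls $(u,a)$, player 2 controls $w$, and player 3 controls $(v,b)$, where $u,v,w\in\{0,1\}$ and $a,b\ge0$. Put $e=(u-v)^2$. The shared constraint and the common cost are

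$$a=(1+e)b,\qquad P=(6-e)a+(1-2e)w.\tag{4}$$

All data are polynomial. Each player always has exactly two feasible strategies, and these depend continuously on the opponents' strategies, so A2 holds.

We also consider a version without the shared constraint. In it $a,b\in[0,1]$ and the common cost is

$$P=(6-e)a+(1-2e)w+7\,|a-(1+e)b|.\tag{5}$$

**Proposition 3.1** In either game, start Algorithm 1 from $u=v=w=0$, $a=b=1$. If $\tau_{k+1}\le\tau_k$ for all $k$, then $\{x_k\}$ has a cluster point that is not a Nash equilibrium. This holds however the parameters are generated.

*Proof* For $0<h\le1$, consider two types of profiles, both with $w=0$:

- type $A(h)$ has $u=v$ and $a=b=h$, and its cost is $6h$;
- type $B(h)$ has $u\ne v$, $a=h$ and $b=h/2$, and its cost is $5h$.

Consider game (4). At $A(h)$ the only improving move is that of player 3 to $B(h)$. It gains $h$ and has squared length $1+h^2/4$. At $B(h)$ player 3 cannot improve. Player 1 can move from $B(h)$ to $A(h/2)$, which gains $2h$ and has the same squared length.

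If player 3 leaves $A(h)$ in round $k$, then $\tau_k(1+h^2/4)\le h$. Hence $\tau_{k+1}(1+h^2/4)<2h$, and player 1 moves to $A(h/2)$ at the start of round $k+1$. So player 2 meets only profiles of type $A$, and always keeps $w=0$.

If player 3 moves finitely often, the run is eventually constant at some $A(h)$, which is not an equilibrium. Otherwise $x_k$ is of type $B$ for infinitely many $k$. The run is bounded, so it then has a cluster point with $u\ne v$ and $w=0$. There player 2 gains 1 by choosing $w=1$.

It remains to check that game (5) has the same transitions. Player 2 faces the same problem as before. If player 1 or 3 keeps its binary variable, its current continuous variable is the unique best choice, because $7>6$. Switching the binary variable costs at least $10h$ for player 1 at $A(h)$, and at least $6h$ for player 3 at $B(h)$. Neither switch is made. The two remaining switches have the regularized costs
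$$5h+14|b-h/2|+\tau\big(1+(b-h)^2\big),\qquad 6a+7|a-h/2|+\tau\big(1+(a-h)^2\big).$$
These are at least $5h+\tau$ and $3h+\tau$, respectively, so either switch can be optimal only if $\tau\le2h\le2$. In that case both functions are convex and have a negative left derivative and a positive right derivative at $h/2$. The switch therefore leads to the same profile as in game (4). □

Game (4) satisfies the hypotheses of [12, Theorem 4.3]. Game (5), with the squared Euclidean norm as regularizer, satisfies those of [5, Theorem 1]. (We refer to the arXiv versions of both papers.) In the proof of the latter theorem, the steps are shown to vanish under the temporary hypothesis $\inf_k\tau_k>0$, and this fact is used again after that hypothesis has been rejected.

### 3.2 Convergence to a single equilibrium cannot be required

Remove player 2 from (4) by fixing $w=0$. From $A(1)$, successive unilateral improvements can only follow the chain
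$$A(1)\to B(1)\to A(\tfrac12)\to B(\tfrac12)\to\cdots.$$
No member of the chain is an equilibrium, and every move changes $u$ or $v$. So no method based on feasible unilateral improvements converges to an equilibrium from this starting point, even though the game is polynomial. In the class of all GPGs, a guarantee can only concern cluster points.

### 3.3 Games with a prescribed run

Fitting a convex function to a desired behavior is a familiar way of producing counterexamples, see e.g. [3]. In our construction each player carries a counter on the unit circle, so that the profile records the time. Let $B$ be the closed unit disc of $\mathbb R^2$, and let $C=[0,1]\times B$. The diameter of $C$ is less than 3.

**Lemma 3.2** Let a plan be given. Let $u_t\in[0,1]^N$, $t\ge0$, satisfy $u^\mu_{t+1}=u_t^\mu$ for $\mu\ne\nu_t$, and
$$\sum_t\rho_t\|u_{t+1}-u_t\|^2<\infty.$$
Then there are a continuous convex function $Q:C^N\to\mathbb R$ and points $z_t\in C^N$, with $z_t^\mu=(u_t^\mu,c_t^\mu)$, such that $\{z_t\}$ is a run of the game on $C^N$ with common cost $Q$. Each subproblem (3) along this run has a unique solution.

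*Proof* Put $c_t^\mu=(\cos2^{-\ell},\sin2^{-\ell})$, where $\ell$ is the number of turns of player $\mu$ before turn $t$. Then $z_{t+1}$ differs from $z_t$ only in block $\nu_t$. Let $s_t=\|z_{t+1}-z_t\|\le3$. The squared steps of each counter are summable and $\{\rho_t\}$ is bounded, so $\sum_t\rho_ts_t^2<\infty$. Therefore the numbers
$$\lambda_t=2\rho_ts_t+2^{-t},\qquad r_t=\sum_{l\ge t}\lambda_ls_l$$
are finite and tend to zero.

For $x\in C^N$ with $x^\mu=(u^\mu,c^\mu)$, define
$$h_t(x)=\sum_{\mu\ne\nu_t}\big(1-\langle c_t^\mu,c^\mu\rangle\big).$$
This function is affine, each of its terms is nonnegative on $C^N$, and it does not depend on $x^{\nu_t}$. It vanishes at $z_t$ and $z_{t+1}$.

If $l\ge t+2$, the counter of player $\nu_{t+1}\neq\nu_t$ has different values at $z_l$ and $z_t$. If $l\le t-1$, the same is true of player $\nu_{t-1}\ne\nu_t$. Each counter value is a unit vector and is isolated among the counter values. Hence $\inf_{l\notin\{t,t+1\}}h_t(z_l)>0$, and we can choose $M_t>0$ such that
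$$M_th_t(z_l)\ge r_{t+1}+3\lambda_t\qquad\text{for all } l\notin\{t,t+1\}.$$
Define
$$q_t(x)=r_{t+1}+\lambda_t\|x^{\nu_t}-z_{t+1}^{\nu_t}\|-M_th_t(x),\qquad Q(x)=\sup_{t\ge0}\max\{0,q_t(x)\}.$$
The functions $\max\{0,q_t\}$ are continuous and convex, and on $C^N$ they are bounded by $r_{t+1}+3\lambda_t\to0$. Thus $Q$ is the uniform limit of their finite maxima, and it is continuous and convex.

By construction, $q_t(z_t)=r_t$, $q_t(z_{t+1})=r_{t+1}$, and $q_t(z_l)\le0$ for all other $l$. Hence $Q(z_t)=r_t$ for all $t$.

Let $\nu=\nu_t$, $y\in C$ and $d=\|y-z_{t+1}^\nu\|$. From $Q\ge q_t$ and $\|y-z_t^\nu\|^2\ge s_t^2-2s_td$ we get
$$Q(y,z_t^{-\nu})+\rho_t\|y-z_t^\nu\|^2\ \ge\ r_{t+1}+\lambda_td+\rho_ts_t^2-2\rho_ts_td\ =\ Q(z_{t+1})+\rho_ts_t^2+2^{-t}d.$$
So $z_{t+1}^\nu$ is the only solution of (3). □

We now use this freedom to open a profitable deviation for one player and to close it again before that player can take it.

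**Proposition 3.3** Suppose that a limit pattern along $T$, a player $\nu$ and a number $\gamma>0$ satisfy
$$\alpha_i>\gamma\qquad\text{for all } i\in I\text{ with }\mu_i=\nu.\tag{6}$$
Then there are a common-cost game on a product of compact convex sets and a run such that $\{z_t\}_{t\in T}$ has a cluster point that is not a Nash equilibrium. If no position of $I$ belongs to $\nu$, the game can be chosen convex.

*Proof* For each $\ell\ge1$ we choose two nonempty finite sets
$$E_\ell^-\subseteq I\cap\{i<0\},\qquad E_\ell^+\subseteq I\cap\{i\ge0\}.$$
We require that each such set $E$ consist of positions of a single player different from $\nu$, and that
$$|E|^{-2}\sum_{i\in E}\alpha_i<2^{-\ell}.\tag{7}$$
If $I$ is bounded on the side in question, let $E$ consist of its endpoint. The parameter there is zero, so (7) holds, and by (6) the endpoint does not belong to $\nu$. If $I$ is unbounded on that side, some player other than $\nu$ has infinitely many positions there, because $\mu_{i+1}\ne\mu_i$. Any sufficiently large finite set of these positions satisfies (7), since $\alpha$ is bounded.

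Let $J_\ell\subseteq I$ be the smallest interval of integers containing $E_\ell^-\cup E_\ell^+$. By Definition 2.3 we can successively select times $\hat t_\ell\in T$ such that:

- the intervals $\hat t_\ell+J_\ell$ consist of nonnegative integers, and each lies after the preceding one;
- $\nu_{\hat t_\ell+i}=\mu_i$ for all $i\in J_\ell$;
- $\rho_{\hat t_\ell+i}>\gamma$ for all $i\in J_\ell$ with $\mu_i=\nu$;
- (7) holds for $E=E_\ell^\pm$ with $\rho_{\hat t_\ell+i}$ in place of $\alpha_i$.

Let $u_0=0$. During the turns $\hat t_\ell+E$, for $E=E_\ell^\pm$, the player who owns them moves its $u$-coordinate from its current value in $\{0,1\}$ to the other value, in $|E|$ equal steps. At all other turns $u$ is unchanged. Then
$$\sum_t\rho_t\|u_{t+1}-u_t\|^2\le2\sum_\ell2^{-\ell}<\infty,$$
and Lemma 3.2 provides a function $Q$ and a run $\{z_t\}$.

Put
$$\psi(x)=\prod_{\mu\ne\nu}(1-2u^\mu)\in[-1,1].$$
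Each completed passage of a coordinate between 0 and 1 reverses the sign of $\psi$. Hence $\psi(z_{\hat t_\ell})=-1$ for all $\ell$, and $\psi(z_t)=1$ for every $t$ outside the intervals $\hat t_\ell+J_\ell$.

Give player $\nu$ an additional variable $w\in[0,1]$, and let the common cost be
$$P(x,w)=Q(x)+\gamma w^2\psi(x).$$
We claim that $\{(z_t,0)\}$ is a run. While $w=0$, the subproblems of the other players are unchanged. Since $\psi$ does not depend on $x^\nu$, the subproblem of player $\nu$ splits into that of Lemma 3.2 and the minimization of $(\gamma\psi(z_t)+\rho_t)w^2$. The coefficient is positive: outside the intervals $\psi(z_t)=1$, and inside them $\rho_t>\gamma$. So $w$ remains zero, and the claim follows.

By compactness, $\{(z_{\hat t_\ell},0)\}$ has a cluster point. At this point $\psi=-1$ and $w=0$, and player $\nu$ gains $\gamma$ by choosing $w=1$.

If no position of $I$ belongs to $\nu$, use instead $P(x,w)=Q(x)+w\psi(x)$. The term $w\psi$ is affine in the variables of each single player, so A3 holds. Player $\nu$ now moves only outside the intervals, where the $w$-part of its subproblem is $w+\rho_tw^2$. Again $w$ remains zero, and at the same cluster point player $\nu$ can gain 1. □

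## 4 The case of N players with convexity

We begin with two lemmas that need no convexity and will be used again in Sect. 5. For a run of Algorithm 2, write
$$g_t=\theta_{\nu_t}(z_t)-\theta_{\nu_t}(z_{t+1}),\qquad s_t=\|z_{t+1}-z_t\|.$$
Parts (a) and (c) of the first lemma are the descent argument of [6].

**Lemma 4.1** Every run of a game stays in $F$ and has the following properties.

(a) $g_t\ge\rho_ts_t^2$, and $g_t=0$ only if $z_{t+1}=z_t$.

(b) For $\nu=\nu_t$, for $z\in\{z_t,z_{t+1}\}$ and for all $y\in X_\nu(z^{-\nu})$,
$$\theta_\nu(z)\le\theta_\nu(y,z^{-\nu})+2\rho_t\|y-z^\nu\|^2+g_t.\tag{8}$$

(c) If the run has a cluster point, then $g_t\to0$.

*Proof* Feasibility follows by induction from Definition 2.1(a). Optimality in (3) means that
$$\theta_\nu(z_{t+1})+\rho_ts_t^2\le\theta_\nu(y,z_t^{-\nu})+\rho_t\|y-z_t^\nu\|^2\qquad\text{for all }y\in X_\nu(z_t^{-\nu}).\tag{9}$$
The choice $y=z_t^\nu$ gives $g_t\ge\rho_ts_t^2$. Suppose $g_t=0$. If $\rho_t>0$, then $s_t=0$. If $\rho_t=0$, the current strategy is optimal and is kept. This proves (a).

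For $z=z_t$, inequality (8) follows by adding $g_t$ to both sides of (9). For $z=z_{t+1}$, insert $\|y-z_t^\nu\|^2\le2\|y-z_{t+1}^\nu\|^2+2s_t^2$ into (9) and use $\rho_ts_t^2\le g_t$.

By (a) and Definition 2.1(b), the sequence $\{P(z_t)\}$ is nonincreasing. If the run has a cluster point, this sequence converges, because $P$ is continuous and $F$ is closed. Suppose $g_t\ge\delta>0$ along a subsequence. Along it $0\le\sigma(g_t)\le P(z_t)-P(z_{t+1})\to0$, which is impossible for a forcing function. □

**Lemma 4.2** Let $\{t_j\}$ generate a limit pattern with core $I$, and let a run of a game satisfy $z_{t_j}\to\bar x$. Then $\bar x\in F$ and, for every $i\in I$ and $\nu=\mu_i$,
$$\theta_\nu(\bar x)\le\theta_\nu(y,\bar x^{-\nu})+2\alpha_i\|y-\bar x^\nu\|^2\qquad\text{for all }y\in X_\nu(\bar x^{-\nu}).\tag{10}$$

*Proof* We have $\bar x\in F$ because $F$ is closed. By Lemma 4.1(a) and (c), $s_{t_j+l}\to0$ for every $l$ with $\alpha_l>0$.

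If $i\ge0$, put $\zeta_j=z_{t_j+i}$. This point is separated from $z_{t_j}$ by the turns $t_j+l$ with $0\le l<i$. If $i\le-1$, put $\zeta_j=z_{t_j+i+1}$. This point is separated from $z_{t_j}$ by the turns with $i<l\le-1$. In both cases the definition of the core gives $\alpha_l>0$ for these finitely many $l$. Hence $\zeta_j\to\bar x$.

For large $j$, turn $t_j+i$ belongs to $\nu$, and $\zeta_j$ is the profile just before or just after it. Given $y$, A2 provides $y_j\in X_\nu(\zeta_j^{-\nu})$ with $y_j\to y$. By (8),
$$\theta_\nu(\zeta_j)\le\theta_\nu(y_j,\zeta_j^{-\nu})+2\rho_{t_j+i}\|y_j-\zeta_j^\nu\|^2+g_{t_j+i}.$$
Letting $j\to\infty$ and using A1 gives (10). □

**Theorem 4.3** A plan is reliable on $T$ for the convex $N$-player games if and only if, in every limit pattern along $T$, every player has a position in the core.

*Proof* Necessity is the last assertion of Proposition 3.3.

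For sufficiency, let $z_{t_j}\to\bar x$ with $t_j\in T$ strictly increasing. After passing to a subsequence, $\{t_j\}$ generates a limit pattern. Fix a player $\nu$, a position $i\in I$ with $\mu_i=\nu$, and $y\in X_\nu(\bar x^{-\nu})$. For $\lambda\in(0,1]$, apply (10) to $\bar x^\nu+\lambda(y-\bar x^\nu)$, which is feasible by A3. Convexity of the cost gives
$$0\le\lambda\big(\theta_\nu(y,\bar x^{-\nu})-\theta_\nu(\bar x)\big)+2\alpha_i\lambda^2\|y-\bar x^\nu\|^2.$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain $\theta_\nu(\bar x)\le\theta_\nu(y,\bar x^{-\nu})$. □

**Corollary 4.4** Let $N\ge3$. A bounded schedule is reliable for the convex $N$-player games if and only if it satisfies (S$_1$).

*Proof* If $G\ne\emptyset$, the core contains a complete round. If $G=\emptyset$, it contains positions of players 1 and $N$ only. Apply Theorem 4.3 and Lemma 2.4(a). □

Thus in the convex case regularization may be switched off in every second round.

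**Remark 4.1** Suppose the order is cyclic, $T=\{0,N,2N,\dots\}$, and each player has its own constant parameter. Let $Z\neq\emptyset$ be the set of players whose parameter is zero. The players with a position in the core are $1,\dots,\min Z$ and $\max Z,\dots,N$. So the plan is reliable for convex games exactly when $\max Z-\min Z\le1$. This parallels the result of Grippo and Sciandrone [8] for smooth optimization, in which two blocks are exempt from strict quasiconvexity.

## 5 The case of N players without convexity

Without A3, the quadratic term in (10) cannot be removed by shortening the deviation. Each player now needs arbitrarily small parameters within the core. On the other hand, a vanishing parameter ends the core, because it allows a long step with a negligible gain. The next theorem shows that this tension is the only obstacle.

**Theorem 5.1** A plan is reliable on $T$ for all $N$-player GPGs satisfying A1 and A2 if and only if every limit pattern along $T$ satisfies
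$$\inf\{\alpha_i:\ i\in I,\ \mu_i=\nu\}=0\qquad\text{for }\nu=1,\dots,N,\tag{11}$$
where $\inf\emptyset=+\infty$. If this condition is violated, reliability already fails for a common-cost game on a product of compact convex sets.

*Proof* If (11) fails for some pattern and some player, then (6) holds for some $\gamma>0$, and Proposition 3.3 applies.

Conversely, let $\bar x$ be a cluster point of $\{z_t\}_{t\in T}$. Choose $t_j\in T$ that generate a limit pattern and satisfy $z_{t_j}\to\bar x$. Fix $\nu$ and $y\in X_\nu(\bar x^{-\nu})$. By Lemma 4.2, inequality (10) holds for every $i\in I$ with $\mu_i=\nu$. Taking the infimum over these $i$ and using (11), we get $\theta_\nu(\bar x)\le\theta_\nu(y,\bar x^{-\nu})$. □

**Corollary 5.2** Let $N\ge3$. A bounded schedule is reliable for all $N$-player GPGs satisfying A1 and A2 if and only if it satisfies (R), and (S$_m$) for every $m\ge1$. These conditions are also sufficient when $N=2$.

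*Proof* Consider a limit pattern of the cyclic plan, and first let $G$ be infinite. At most one of $i_-$ and $i_+$ is finite. Since $N\ge2$, some player has core positions only in the rounds of $G$. Every player has a position in each of these rounds. Hence (11) is equivalent to $\inf_{i\in G}\beta_i=0$.

Now let $G$ be finite and $N\ge3$. Player 2 has finitely many core positions, possibly none, and all have positive parameters. So (11) fails.

The assertions now follow from Theorem 5.1 and Lemma 2.4(b) and (c). □

**Corollary 5.3** Let Algorithm 1 be run with the schedule (2) on any GPG satisfying A1 and A2. Then every cluster point of $\{x_k\}$ is a Nash equilibrium. If the run is bounded, the distance from $x_k$ to the set of equilibria tends to zero.

*Proof* Among any $2^j$ consecutive integers one is divisible by $2^j$, which gives (R). The numbers $\omega(k+1)$ and $\omega(k+1+m)$ cannot both exceed $\omega(m)$. Hence $\tau_k+\tau_{k+m}\ge\bar\tau2^{-p\,\omega(m)}$ for all $k$, which gives (S$_m$). The first assertion follows from Corollary 5.2, and the second by compactness. □

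The players need only count rounds to use (2). It involves no constant of the game and no information about the steps of the others.

**Remark 5.1** The profiles reached in the middle of a round can be covered as well. Let the order be cyclic, let $\rho_t=|\sin t|$, and let $T$ contain all times. Every limit pattern has the form $\alpha_i=|\sin(\varphi+i)|$ for some $\varphi$. Since $\pi$ is irrational, it has at most one zero, so the core contains a half-line. For the same reason, the positions of each player in this half-line are dense modulo $\pi$. Thus (11) holds, and every cluster point of the full sequence $\{z_t\}$ is an equilibrium.

**Remark 5.2** The sufficiency proofs concern one run at a time. They therefore apply to an adaptively generated plan whenever the plan actually produced satisfies the condition. They also tolerate errors. Suppose the steps are feasible, satisfy Lemma 4.1(a), and solve (3) up to errors $\eta_t\to0$ in the objective value. Then (8) acquires an additional term $\eta_t$, and nothing else changes.

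The necessity statements refer to the whole class of games with continuous costs. We do not claim them for smooth or polynomial subclasses.

## 6 The case of two players

In a cyclic plan, the two ends of a bounded core belong to the last player and to the first. When $N=2$ these are all the players, and the separation conditions disappear.

**Theorem 6.1** Let $N=2$. Every bounded schedule is reliable for the convex games. A bounded schedule is reliable for all GPGs satisfying A1 and A2 if and only if it satisfies (R).

*Proof* Positions $-1$ and $0$ always lie in the core, and they belong to different players. So the first assertion follows from Theorem 4.3.

If $G$ is finite, each player has a core position with parameter zero, and (11) holds. If $G$ is infinite, the proof of Corollary 5.2 shows that (11) is equivalent to $\inf_{i\in G}\beta_i=0$. Apply Theorem 5.1 and Lemma 2.4(c). □

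**Remark 6.1** The result for $\tau_k\equiv0$ in [6, Theorem 6.1] uses an ordinal potential with no forcing function. For bounded runs we can do without the forcing function too, for any $N$. It suffices that $P$ be continuous and that every unilateral strict decrease of the mover's cost strictly decrease $P$.

Only Lemma 4.1(c) needs a new proof. The sequence $\{P(z_t)\}$ still converges. Suppose $g_t\ge\delta>0$ along a subsequence. We may assume that on it $\nu_t=\nu$, $z_t\to x'$ and $z_{t+1}\to x''$. Then $x'$ and $x''$ differ only in block $\nu$, and $\theta_\nu(x')-\theta_\nu(x'')\ge\delta$. But $P(x')=P(x'')$, a contradiction.

## 7 The number of iterates far from equilibrium

We finally give a quantitative form of Corollary 5.3. For $x\in F$ put
$$V_\nu(x)=\theta_\nu(x)-\inf_{y\in X_\nu(x^{-\nu})}\theta_\nu(y,x^{-\nu}),\qquad V(x)=\max_\nu V_\nu(x).$$
The profile $x$ is an $\varepsilon$-equilibrium if $V(x)\le\varepsilon$. In this section we add the following assumption.

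**A4** Definition 2.1(b) holds with $\sigma(g)=g$. There are positive constants $\Delta$, $D$ and $L$ such that $P(x_0)-\inf_FP\le\Delta$, every set $X_\nu(x^{-\nu})$ with $x\in F$ has diameter at most $D$, and every $V_\nu$ is $L$-Lipschitz on $F$.

For example, A4 holds for exact potential games with Lipschitz costs when $F$ is a product of compact sets or a polytope. In the latter case the sets $X_\nu(x^{-\nu})$ depend on $x^{-\nu}$ in a Lipschitz way for the Hausdorff distance [14, Example 9.35]. The costs need not be convex.

Let $K(\varepsilon)$ be the number of indices $k$ in the entire run for which $V(x_k)>\varepsilon$.

**Theorem 7.1** Assume A1, A2 and A4, and run Algorithm 1 with the schedule (2). Given $\varepsilon>0$, let $j\ge0$ be the least integer with $4\bar\tau D^22^{-pj}\le\varepsilon$, and put $H=\bar\tau^{-1}\sum_{i=0}^j2^{\,j-i+pi}$. Then
$$K(\varepsilon)\le2^{j+1}\Delta\max\left\{\frac4\varepsilon,\ \frac{16L^2H}{\varepsilon^2}\right\}.\tag{12}$$
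In particular, if $p>1$, then $K(\varepsilon)=O(\varepsilon^{-3-1/p})$ as $\varepsilon\to0$, with a constant that depends only on $p,\bar\tau,\Delta,D,L$.

*Proof* Let $M=2^{j+1}$. Divide the iterates into groups $x_{qM},\dots,x_{qM+M-1}$, for $q=0,1,\dots$. Put $E_q=P(x_{qM})-P(x_{qM+M-1})\ge0$, so that $\sum_qE_q\le\Delta$.

The iterates of group $q$ are connected by the rounds $l=qM,\dots,qM+M-2$. Since $\sigma(g)=g$, the gains $g_t$ in these rounds add up to at most $E_q$. Lemma 4.1(a) then gives
$$\sum_l\tau_l\|x_{l+1}-x_l\|^2\le E_q.$$
For $0\le i\le j$, exactly $2^{j-i}$ of these rounds have $\omega(l+1)=i$, and none has a larger value. Hence $\sum_l1/\tau_l=H$. By the Cauchy-Schwarz inequality,
$$\sum_l\|x_{l+1}-x_l\|\le\sqrt{HE_q}.\tag{13}$$

Let $l^*$ be the round with $\omega(l^*+1)=j$. Fix $\nu$, and let $z$ be the profile just before the turn of player $\nu$ in that round. By (8),
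$$V_\nu(z)\le2\bar\tau2^{-pj}D^2+E_q\le\varepsilon/2+E_q.$$
The point $z$ is within $\|x_{l^*+1}-x_{l^*}\|$ of both $x_{l^*}$ and $x_{l^*+1}$. By (13) it is therefore within $\sqrt{HE_q}$ of every iterate $x_k$ of the group. Since $\nu$ was arbitrary,
$$V(x_k)\le\varepsilon/2+E_q+L\sqrt{HE_q}.$$

So a group containing an iterate with $V(x_k)>\varepsilon$ must have
$$E_q>\min\{\varepsilon/4,\ \varepsilon^2/(16L^2H)\}.$$
Each group has $M$ iterates and $\sum_qE_q\le\Delta$, which gives (12). Finally, $2^j=O(\varepsilon^{-1/p})$, and for $p>1$ we have $H=O(2^{pj})=O(1/\varepsilon)$. □

The schedule does not depend on $\varepsilon$, so one run satisfies (12) for all accuracies simultaneously. The next result shows that the exponent is nearly optimal.

**Proposition 7.2** For every $\varepsilon\in(0,1]$ there are a three-player game and a starting point, satisfying A1, A2 and A4 with $\Delta=9$, $D=1$ and $L=8$, that have the following properties.

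(a) Every run of Algorithm 1, with any parameters, adaptive or not, has $K(\varepsilon)>\varepsilon^{-3}$.

(b) For any fixed schedule satisfying (S$_m$) for all $m$, the runs on these games have $\varepsilon^3K(\varepsilon)\to\infty$ as $\varepsilon\to0$.

*Proof* Let $\kappa=\lfloor\varepsilon^{-3}\rfloor$. Players 1, 2 and 3 control the scalars $a$, $w$ and $b$, respectively. The feasible set and the common cost are
$$F=\big\{(a,w,b):\ a\in\{0,\varepsilon,\dots,\kappa\varepsilon\},\ w\in\{0,1\},\ b-a\in\{0,\varepsilon\}\big\},$$
$$P=-\varepsilon^2(3a+4b)+w\big(2\varepsilon-4(b-a)\big).$$
Start from $x_0=(0,0,\varepsilon)$.

Since $F$ is finite, A1 and A2 hold. We have $P(x_0)-\min_FP=7\kappa\varepsilon^3+2\varepsilon\le9$, and all sets $X_\nu(x^{-\nu})$ have diameter at most 1. A unilateral move changes $P$ by at most $8\varepsilon$, so $0\le V_\nu\le8\varepsilon$. Distinct points of $F$ are at least $\varepsilon$ apart. Hence each $V_\nu$ is 8-Lipschitz.

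At a profile $(a,0,a+\varepsilon)$ we have $V\ge V_2=2\varepsilon$. Consider a round that starts from such a profile. If $\tau_k>3\varepsilon$, nobody moves. If $\tau_k\le3\varepsilon$ and $a<\kappa\varepsilon$, player 1 can gain $3\varepsilon^3$ at the regularization cost $\tau_k\varepsilon^2$. There are two possibilities.

- Player 1 stays. Then $\tau_k=3\varepsilon>2\varepsilon$, so player 2 stays. Player 3 is already at its best choice.
- Player 1 moves to $a+\varepsilon$. Then player 2 faces a profile in which the other two variables are equal, and keeps $w=0$. Player 3 moves to $a+2\varepsilon$, because its gain $4\varepsilon^3$ exceeds $\tau_k\varepsilon^2$.

In both cases the round ends at a profile of the same form. Consequently $V(x_k)>\varepsilon$ whenever at most $\kappa$ of the parameters $\tau_0,\dots,\tau_{k-1}$ are at most $3\varepsilon$. This is so for $k=0,\dots,\kappa$, which proves (a).

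For (b), fix an integer $W\ge2$. By (S$_1$), …, (S$_{W-1}$) there are $\delta>0$ and $k_0$ such that distinct indices $k\ge k_0$ with $\tau_k\le\delta$ are at least $W$ apart. If $3\varepsilon\le\delta$, then at most $k_0+1+k/W$ of the first $k$ parameters are at most $3\varepsilon$. Hence $K(\varepsilon)\ge W(\kappa-k_0-1)$, and $\liminf_{\varepsilon\to0}\varepsilon^3K(\varepsilon)\ge W$. Since $W$ is arbitrary, (b) follows. □

For three players, therefore, 3 is the infimum of the exponents that reliable schedules achieve under A4. By Corollary 5.2 and Proposition 7.2(b), none of them attains it. This lower bound concerns Algorithm 1 only. It does not apply to methods that compare the players' gains or test them against a threshold, such as those of [4, 15].
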